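# Random Solenoidal Score Errors Renormalize the Strength of Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted-solenoidal score error leaves the marginals of a diffusion model intact, but classifier-free guidance (CFG) can activate it. We determine the distribution that CFG generates when such errors are random. If the errors are spread over many length scales, a stochastic sampler with learned scores behaves like the exact-score sampler run with more noise and a *different guidance strength*. Both effective parameters are explicit, and neither depends on the data. The approximation holds in total variation, with a rate, for a typical fixed pair of errors.

The effective strength saturates. If the two errors have equal size and their difference has amplitude $\varepsilon$, it tends to $1/2+1/\varepsilon$ as the nominal strength grows. The limiting output is the powered product with this finite exponent. As a consequence, filtering out solenoidal errors can make strong guidance much worse. We also prove saturation of the class-dependent coordinates for small linear errors in high dimension, including ODE sampling.

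## 1 Introduction

CFG drives a diffusion sampler with $\gamma\hat s_t^c+(1-\gamma)\hat s_t^u$, where $\hat s_t^c$ and $\hat s_t^u$ estimate the scores of the noised conditional and unconditional densities $p_t^c$ and $p_t^u$ (Ho and Salimans, 2022). Its heuristic target is the powered product $R_0^\gamma=(p_0^c)^\gamma(p_0^u)^{1-\gamma}$. Exact-score CFG generally misses this target (Du et al., 2023; Chidambaram et al., 2024; Bradley and Nakkiran, 2025). The discrepancy has a path-integral representation (Skreta et al., 2025; Jiang and Ma, 2026).

With learned scores, small $L^2$ errors can cause large sampling failures (Chidambaram et al., 2024; Zhou, 2026). Large errors can also be harmless: an error $w_t^b$ with $\nabla\cdot(p_t^bw_t^b)=0$ changes no marginal of model $b\in\{c,u\}$ (Horvat and Pfister, 2024). Khelifa et al. (2026) report that this weighted-solenoidal component makes up most of the error left in their trained image models. Luo, Yao and Li (2026) show that it becomes visible under guidance. They represent the learned density through integrals along the learned dynamics. They also construct a Gaussian mixture in which activation dominates the KL divergence from exact-score CFG.

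**Problem of interest.** These results establish that activation changes the output, but they do not identify the new distribution in terms of the size of the errors. We ask: *what does CFG sample when the two solenoidal errors are random and have no preferred direction?* Such errors have mean zero, so one might expect an effect with no preferred direction either. We find a systematic effect, which is a change in the guidance strength.

Our tools come from the homogenization of divergence-free drifts (Oelschläger, 1988). For a drift spread over many scales, the effective diffusivity obeys a square-root law. This law was predicted in the physics literature and proved in increasingly precise forms by Cannizzaro et al. (2022), Chatzigeorgiou et al. (2022) and Armstrong et al. (2024). Yang and Yang (2024) treat the planar weak-coupling limit. The square-root law is not ours, and our correctors adapt the scale-by-scale construction of Chatzigeorgiou et al.

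In those works the random drift preserves Lebesgue measure. Guidance combines two drifts that preserve two different measures. Their combination is compressible and generates an additional macroscopic drift, which we compute.

**Contributions.**

- **An effective guidance strength.** Learned-score CFG with broadband solenoidal errors is close to exact-score CFG at an explicit strength $\gamma_*$ and noise level $K$ (Theorem 1). The result holds in every dimension $d\ge2$ and does not require Gaussian or stationary errors.
- **Saturation.** The strength $\gamma_*$ has a finite limit $\gamma_\infty$, and strong guidance samples the normalized powered product with exponent $\gamma_\infty$ (Theorem 2).
- **Filtering can hurt.** For a separated Gaussian mixture, ideally filtered samples escape to infinity under strong guidance, while unfiltered samples stay close to the target class (Corollary 1).
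- **Small errors and ODE sampling.** For random linear errors in high dimension, the class-dependent coordinates also saturate. For two Gaussians, the same formula for the effective strength appears (Theorem 3).

## 2 Preliminaries on guided sampling

### 2.1 Samplers

We use the forward process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ on $[0,T]$ and follow the notation of Luo et al. (2026):

$$s_t^b=\nabla\log p_t^b,\qquad H_t=\log\frac{p_t^c}{p_t^u},\qquad R_t^\beta=(p_t^c)^\beta(p_t^u)^{1-\beta}.$$

For a pair of vector or matrix fields, $z^\beta$ means $\beta z^c+(1-\beta)z^u$. Subscripts denote noise time, and $r=T-t$ is elapsed sampling time.

The sampler with strength $\gamma$, noise level $k\ge0$ and score error $e$ starts from a density $\pi$ and follows

$$dX=\big[X+(1+k)(s_t^\gamma+e_t)(X)\big]\,dr+\sqrt{2k}\,dW_r. \tag{2.1}$$

The probability-flow ODE is $k=0$, and the usual reverse SDE is $k=1$. Write $\rho_t^{\gamma,k}[e]$ for the density of (2.1), discarding any paths that explode.

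The learned scores are $\hat s^b=s^b+v^b+w^b$, with deterministic gradient errors $v^b$ and random weighted-solenoidal errors $w^b$. Set

$$\rho_t^{\gamma,k}=\rho_t^{\gamma,k}[0],\qquad \hat\rho_t^{\gamma,k}=\rho_t^{\gamma,k}[v^\gamma+w^\gamma].$$

**Assumption 1 (Regularity).** The dimension is $d\ge2$. The densities $p^b$ and $\pi$ are smooth and positive, and $v^b$ is smooth. Every spatial derivative of positive order of $s^b$, $v^b$ and $\nabla\log\pi$ is bounded on $[0,T]\times\mathbb R^d$. All moments of $\pi$ are finite.

### 2.2 Random weighted-solenoidal errors

Write $(\nabla\cdot A)_i=\sum_l\partial_lA_{il}$. By the Poincaré lemma, a smooth field is weighted-solenoidal under $p_t^b$ exactly when it has the form

$$w_t^b=\frac{\nabla\cdot(p_t^bA_t^b)}{p_t^b}=\nabla\cdot A_t^b+A_t^bs_t^b \tag{2.2}$$

for a skew-symmetric *stream matrix* $A_t^b(x)$. Constant matrices give the rotational errors in Section 5.3 of Luo et al. We let the matrices vary randomly in space.

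For a vector field $U$, put $G[U]_{il}=\partial_iU_l$ and $A[U]=G[U]^\top-G[U]$. Below, $\mathbb E$ averages over the errors, and $\|\cdot\|_p$ is the corresponding $L^p$ norm at a fixed point $(t,x)$.

**Assumption 2 (Broadband errors).** We have $A^b=\sum_{j=1}^nA[U_j^b]$, where the $U_j^b$ are smooth divergence-free random fields. There are weights $\mu_j\ge0$ summing to one, a constant $M$ and a $2\times2$ matrix $\Sigma$ with the following properties.

1. The pairs $(U_j^c,U_j^u)$ are independent across $j$. The fields and their derivatives are centered.
2. $\|\partial_t^m\nabla^qU_j^b\|_6\le M2^{(q-1)j}\sqrt{\mu_j}$ for $m\le1$ and $q\le2$.
3. $\mathbb E\big[A[U_j^b]\,G[U_j^{b'}]\big]=\tfrac12\mu_j\Sigma_{bb'}I$ for $b,b'\in\{c,u\}$.

Taking traces gives $\Sigma_{bb'}=d^{-1}\mathbb E\operatorname{tr}(A^{b\top}A^{b'})$, so $\Sigma$ is the covariance of the two stream matrices. The weight $\mu_j$ is the share of variance at length scale $2^{-j}$. Condition 3 holds when the bands are jointly isotropic and have proportional covariances. Our small parameter is

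$$\delta=\max_j\mu_j.$$

One example is a jointly stationary isotropic Gaussian pair, with $\mu_j$ the share of the stream spectrum in the $j$th octave. Another uses one random Fourier feature per octave:

$$U_j^b(x)=2^{-j}\sqrt{d\mu_j}\;z_j^b\,a_j\sin(2^jn_j\cdot x+\phi_j).$$

Here $(z_j^c,z_j^u)\sim\mathcal N(0,\Sigma)$, the pair $(a_j,n_j)$ is uniformly random and orthonormal, and $\phi_j$ is a uniform phase, all independent.

When $v^b=0$, each model used alone and started from $p_T^b$ almost surely reproduces every $p_t^b$.

## 3 Effective guidance at a fixed strength

Define

$$V=\gamma^2\Sigma_{cc}+2\gamma(1-\gamma)\Sigma_{cu}+(1-\gamma)^2\Sigma_{uu},\qquad \theta=\frac{\gamma^2\Sigma_{cc}+\gamma(1-\gamma)\Sigma_{cu}}{V}, \tag{3.1}$$

with $\theta=\gamma$ if $V=0$. Thus $V$ is the variance of $A^\gamma$, and $\theta$ is the regression coefficient of $\gamma A^c$ on $A^\gamma$. The effective parameters are

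$$K=\sqrt{k^2+(1+k)^2V},\qquad \gamma_*=\theta+\frac{1+k}{1+K}\,(\gamma-\theta). \tag{3.2}$$

**Theorem 1 (Renormalization of guidance).** *Suppose Assumptions 1 and 2 hold. For every $\gamma\in\mathbb R$ and $k>0$,*

$$\sup_{0\le t\le T}\ \mathbb E\,\Big\|\hat\rho_t^{\gamma,k}-\rho_t^{\gamma_*,K}\Big[\tfrac{1+k}{1+K}\,v^\gamma\Big]\Big\|_{L^1}\le C\sqrt\delta.$$

*The constant depends only on $\gamma,k,M,\Sigma,T$ and the objects in Assumption 1. It does not depend on $n$ or on the weights $\mu_j$.*

The expectation is outside the norm, so the theorem describes the output of one typical pair of models. When $v^b=0$, that output is close to exact-score CFG with parameters $(\gamma_*,K)$.

The role of $\theta$ can be seen directly. Let $N^\gamma=\gamma A^c-\theta A^\gamma$, which is uncorrelated with $A^\gamma$. For any smooth $\rho>0$, skew symmetry gives

$$\nabla\cdot(\rho w^b)=-\nabla\cdot\big[A^b(\nabla\rho-\rho s^b)\big].$$

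Combining the two models yields

$$\nabla\cdot(\rho w^\gamma)=-\nabla\cdot\Big[\rho\Big(A^\gamma\nabla\log\frac{\rho}{R^\theta}-N^\gamma\nabla H\Big)\Big]. \tag{3.3}$$

The first term stirs the samples while preserving $R^\theta$. Accumulated over many scales, it becomes a Langevin term with target $R^\theta$ and rate $K-k$. The second term averages out.

For independent errors, $\theta\in[0,1]$, so the extra Langevin term opposes extrapolation. In general, if $V>0$,

$$\gamma-\theta=\tfrac12\gamma(\gamma-1)\,\partial_\gamma\log V.$$

For $\gamma>1$, the errors therefore weaken guidance exactly when their combined variance increases with $\gamma$. Identical stream matrices give $\gamma_*=\gamma$.

In the two examples above, the mean square of $w^b$ diverges as $\delta\to0$. The *activation energy* of Luo et al. stays bounded. This energy is $\mathcal L_t(\gamma)=\|P_\rho w_t^\gamma\|_{L^2(\rho)}^2$, where $\rho=\rho_t^{\gamma,k}$ and $P_\rho$ projects onto gradients in $L^2(\rho)$.

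**Proposition 1 (Activation energy).** *In the setting of Theorem 1, with $V>0$,*

$$\mathbb E\mathcal L_t(\gamma)=\frac V2\int\Big|\nabla\log\frac{\rho}{R_t^\theta}\Big|^2\rho+\frac{\gamma^2(\gamma-1)^2\det\Sigma}{2V}\int|\nabla H_t|^2\rho+O(\sqrt\delta).$$

The second term comes from $N^\gamma$. It is a nonvanishing part of the activation energy that has no effect on the limiting output. Both results are proved in Appendix A.

## 4 How the effective strength saturates

### 4.1 The strong-guidance limit

Let $\varepsilon^2=\Sigma_{cc}-2\Sigma_{cu}+\Sigma_{uu}$ be the variance of $A^c-A^u$, and suppose $\varepsilon>0$. Expanding (3.2) as $\gamma\to\infty$ gives

$$K=(1+k)\varepsilon\gamma+O(1),\qquad \gamma_*=\gamma_\infty+O(1/\gamma),\qquad \gamma_\infty:=\frac{\Sigma_{cc}-\Sigma_{cu}}{\varepsilon^2}+\frac1\varepsilon. \tag{4.1}$$

The limit does not depend on the noise level $k$.

If $\Sigma_{cc}=\Sigma_{uu}=\nu$, then $\gamma_\infty=\frac12+\frac1\varepsilon$. If also $(1+k)\nu\le1$, this value bounds $\gamma_*$ for all $\gamma\ge1$. Indeed, $V\ge\varepsilon^2(\gamma-\frac12)^2$, so

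$$\gamma_*-\tfrac12=\frac{(1+k)(\gamma-\frac12)}{1+K}\Big(1+\frac{(1+k)\nu}{K+k}\Big)\le\frac{K}{\varepsilon(1+K)}\Big(1+\frac1K\Big)=\frac1\varepsilon.$$

For example, take $k=1$ and independent errors with $\nu=0.01$. The nominal strengths $3$ and $12$ act as $2.76$ and $5.74$, and the ceiling is about $7.57$.

**Assumption 3 (Smoothed bounded data).** The errors $v^b$ vanish. Each $p_0^b$ is a compactly supported law convolved with $\mathcal N(0,\tau I)$, for a common $\tau>0$.

This covers bounded data with early stopping, and finite Gaussian mixtures with a common isotropic covariance. The scores then satisfy Assumption 1, and every $R_t^\beta$ is integrable. Write $\bar R_t^\beta$ for its normalization.

**Theorem 2 (Strong guidance samples a powered product).** *Suppose Assumptions 1–3 hold, with $k>0$ and $\varepsilon>0$. For all $\gamma\ge1$,*

$$\mathbb E\,\big\|\hat\rho_0^{\gamma,k}-\bar R_0^{\gamma_\infty}\big\|_{L^1}\le\frac C\gamma+C_\gamma\sqrt\delta.$$

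*Here $C$ is independent of $\gamma$ and $\delta$, and $C_\gamma$ is the constant of Theorem 1.*

Adding Langevin steps is a known way to push a guided sampler toward a powered product (Du et al., 2023; Bradley and Nakkiran, 2025). Here the errors supply those steps, and their covariance sets the exponent.

### 4.2 Score filtering

Luo et al. propose projecting each learned score onto gradients. They note that their KL identities do not determine whether this helps. When $v^b=0$, ideal filtering returns the exact-score sampler.

Consider their mixture $p_0^u=\sum_i\pi_i\,\mathcal N(m_i,I)$, with at least two classes and target mean $m_0=0$. Assume there is a unit vector $u$ with $u\cdot m_i<0$ for all $i\ne0$. Start from $\pi=p_T^c=\mathcal N(0,I)$. Let $\mathsf p=\pi_0p_0^c/p_0^u$ be the posterior probability of the target class, and put $\mathsf e=\int(1-\mathsf p)\,p_0^c$.

**Corollary 1 (Filtering can degrade strong guidance).** *For this mixture, suppose the hypotheses of Theorem 2 hold and $\gamma_\infty\ge1$. Then*

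$$\lim_{\gamma\to\infty}\|\rho_0^{\gamma,k}-p_0^c\|_{L^1}=2,\qquad \limsup_{\gamma\to\infty}\,\limsup_{\delta\to0}\ \mathbb E\|\hat\rho_0^{\gamma,k}-p_0^c\|_{L^1}\le2\gamma_\infty\mathsf e.$$

The overlap $\mathsf e$ tends to zero as the other means move away from the target. Filtering can therefore turn an almost exact sampler of the class into one at almost the largest possible distance from it. Theorem 2 and Corollary 1 are proved in Appendix B.

## 5 Extension to small errors and ODE sampling

The preceding results use rough errors and require $k>0$. We now give a second regime with neither restriction, in which high dimension replaces the many length scales.

Fix random vectors $Y^c,Y^u\in\mathbb R^m$ with $|Y^b|\le L$. Embed $\mathbb R^m$ in $\mathbb R^d$, and let $p_0^b$ be the law of $Y^b$ plus independent $\mathcal N(0,I_d)$ noise. Take $\pi=\mathcal N(0,I_d)$ and $v^b=0$.

In (2.2), use *constant* skew matrices whose entries $(A_{il}^c,A_{il}^u)$, $i<l$, are independent with law $\mathcal N(0,\Sigma/d)$. For unit component covariances, this is the type of solenoidal error used in the Gaussian-mixture simulations of Luo et al. The relative error can be arbitrarily small, since

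$$\mathbb E\|w_t^b\|_{L^2(p_t^b)}^2\le\Sigma_{bb}\,\|s_t^b\|_{L^2(p_t^b)}^2.$$

**Theorem 3 (Saturation in high dimension).** *Fix $k\ge0$ and $\gamma$ with $V>0$. Given the error matrices, the first $m$ coordinates of the output can be written as $Z+\Xi$, where $Z\sim\mathcal N(0,I_m)$ and the following statements hold.*

*(i) Bounded displacement. For a universal constant $C_0$,*

$$|\Xi|\le C_0L\Big(\frac{|\gamma|+|1-\gamma|}{\sqrt V}+|\theta|+|1-\theta|\Big)+\omega_d.$$

*Here $\omega_d$ is a function of the error matrices and tends to zero in probability as $d\to\infty$.*

*(ii) Two Gaussians. If $Y^c$ and $Y^u$ are deterministic, then as $d\to\infty$ and then $T\to\infty$,*

$$\Xi\longrightarrow\gamma_\circ Y^c+(1-\gamma_\circ)Y^u\quad\text{in probability},\qquad \gamma_\circ=\theta+\frac{2(\gamma-\theta)}{1+\sqrt{1+4V}}.$$

If $\varepsilon>0$, the main term in (i) stays bounded as $\gamma\to\infty$. This applies to the mixture of Section 4.2, whose exact-score samples diverge.

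In (ii), exact scores would give the displacement $\gamma Y^c+(1-\gamma)Y^u$. The number $\gamma_\circ$ is precisely $\gamma_*$ evaluated at $k=1$. The two error models therefore have the same limiting strength $\gamma_\infty$. The proof is in Appendix C.

## 6 Discussion

Under random solenoidal errors, the nominal guidance strength differs from the strength that the samples experience. Raising $\gamma$ amplifies the guidance drift and the stirring at the same asymptotic rate, which produces the finite limit $\gamma_\infty$. Activation then moves the output far from exact-score CFG, but it can move the output toward the data.

The results have several limitations:

- Theorem 1 does not cover $k=0$, and its constant is not shown to be uniform in $d$ or $\gamma$. Theorem 2 therefore takes $\delta\to0$ before $\gamma\to\infty$.
- Theorem 3 controls only the $m$ class-dependent coordinates.
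- We have not tested whether trained networks follow either error model. Corollary 1 shows that filtering has no general guarantee. It does not contradict the image improvements reported by Luo et al.

## Appendix A. Proofs for Section 3

Throughout the appendices, put

$$\lambda=1+k,\qquad \sigma^2=\lambda^2V,\qquad A=\lambda A^\gamma,\qquad N=\lambda N^\gamma.$$

In this appendix, let $U_j=\lambda U_j^\gamma$ and $U_j'=\lambda\gamma U_j^c-\theta U_j$. Write $G_j=G[U_j]$, $G_j'=G[U_j']$, $A_j=A[U_j]$ and $N_j=A[U_j']$. Then $A=\sum_jA_j$ and $N=\sum_jN_j$. Assumption 2 and the definition of $\theta$ give

$$\mathbb E[A_jG_j]=\tfrac12\sigma^2\mu_jI,\qquad \mathbb E[A_jG_j']=\mathbb E[N_jG_j]=0. \tag{A.1}$$

### A.1 Two facts about Fokker–Planck equations

**Lemma 1 (Moments of logarithmic derivatives).** *Let $\rho$ be the density of $dX=B\,dr+\sqrt{2K}\,dW$, started from $\pi$. Suppose $B$ is smooth and each of its spatial derivatives of positive order is bounded. Then, for all $p,q\ge1$,*

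$$\sup_t\int\Big(|x|+\frac{|\nabla^q\rho_t|}{\rho_t}\Big)^p\rho_t<\infty.$$

*Proof.* The moments of $x$ are bounded because $B$ is Lipschitz.

Given $W$, the solution map $\Phi$ is a diffeomorphism. The noise is additive, so the variational equations bound every positive-order derivative of $\Phi$ and $\Phi^{-1}$ by a deterministic constant. The conditional density $\rho^W=\pi(\Phi^{-1})\det D\Phi^{-1}$ therefore satisfies

$$|\nabla^q\rho^W|\le C(1+|\Phi^{-1}|)^q\rho^W.$$

The density $\rho$ is the average of $\rho^W$ over $W$. Jensen's inequality for the convex function $(a,z)\mapsto|a|^pz^{1-p}$ gives

$$\int|\nabla^q\rho|^p\rho^{1-p}\le C\int(1+|x|)^{pq}\pi<\infty.\qquad\square$$

**Lemma 2 (Comparison).** *Let $B$ be any smooth drift, let $k>0$, and put $\mathcal A\rho=k\Delta\rho-\nabla\cdot(\rho B)$. Let $\rho\ge0$ and $\tilde\rho>0$ be classical solutions of*

$$\partial_r\rho=\mathcal A\rho,\qquad \partial_r\tilde\rho=\mathcal A\tilde\rho+\nabla\cdot J+h.$$

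*Suppose $\tilde\rho(1+|B|)$, $|J|^2/\tilde\rho$ and $h$ are integrable on $[0,T]\times\mathbb R^d$. Then, for $0<\alpha\le1$,*

$$\int(\tilde\rho_t-\rho_t)_+\le\|\tilde\rho_T-\rho_T\|_{L^1}+\alpha\int\tilde\rho_t+\iint\Big(\frac{|J|^2}{2k\alpha\tilde\rho}+|h|\Big).$$

*Proof.* Choose a smooth probability density $\varphi\le2/\alpha$ supported in $[1-\alpha,1]$. Define

$$\Phi(z)=\int(y-z)_+\varphi(y)\,dy,\qquad \Psi=\Phi-z\Phi'.$$

For $z\ge0$ we have $(1-z)_+-\alpha\le\Phi\le(1-z)_+$ and $0\le\Psi\le1$. Moreover, $\Phi''=\varphi$ and $\Psi'=-z\varphi$.

With $z=\rho/\tilde\rho$, the chain rule and Young's inequality give

$$\begin{aligned}(\partial_r-\mathcal A)\big(\tilde\rho\,\Phi(z)\big)&=-k\tilde\rho\,\varphi(z)|\nabla z|^2+z\varphi(z)\nabla z\cdot J+\nabla\cdot(\Psi J)+\Psi h\\&\le\frac{|J|^2}{2k\alpha\tilde\rho}+\nabla\cdot(\Psi J)+|h|.\end{aligned}$$

Integrate in time and against spatial cutoffs increasing to one. The terms containing derivatives of the cutoff vanish in the limit, because $\tilde\rho(1+|B|)$ and $J$ are integrable. The two bounds on $\Phi$ finish the proof. $\square$

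The constants in Lemma 2 do not depend on $B$. This is what allows very large errors $w^b$.

### A.2 Approximate correctors

**Lemma 3.** *For $(\xi,\zeta)\in\mathbb R^{2d}$, there are a scalar field $\chi$, a skew matrix field $S$ and a vector field $f$, all random, smooth and linear in $(\xi,\zeta)$, such that*

$$(k+A)(\xi+\nabla\chi)+N\zeta=K\xi+\nabla\cdot S+f. \tag{A.2}$$

*For $|(\xi,\zeta)|\le1$, uniformly in $(t,x)$,*

$$\|\chi\|_6+\|\partial_t\chi\|_6+\|S\|_3+\|f\|_3\le C\sqrt\delta,\qquad \|\nabla\chi\|_6+\|A\|_6+\|N\|_6\le C.$$

*Proof.* Let $\mathcal F_j$ be generated by the first $j$ bands. For martingale differences $d_j$ and $p\ge2$, the Burkholder and Minkowski inequalities give

$$\Big\|\sum_jd_j\Big\|_p^2\le C_p\sum_j\|d_j\|_p^2. \tag{A.3}$$

*Step 1: Construction.* Put $k_j=(k^2+\sigma^2\sum_{i>j}\mu_i)^{1/2}$, so that $k_0=K$ and $k_n=k$. Since $k_j\ge k>0$,

$$k_{j-1}-k_j=\frac{\sigma^2\mu_j}{2k_j}+O(\mu_j^2). \tag{A.4}$$

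Starting from $E_0=\xi$, define

$$D_j=\frac{G_jE_{j-1}+G_j'\zeta}{k_j},\qquad E_j=E_{j-1}+D_j,\qquad \chi_j=\frac{U_j\cdot E_{j-1}+U_j'\cdot\zeta}{k_j}.$$

Then $\nabla\chi_j=D_j+\eta_j$, where $(\eta_j)_i=k_j^{-1}U_j\cdot\partial_iE_{j-1}$. With $\chi=\sum_j\chi_j$,

$$\xi+\nabla\chi=E_n+\sum_j\eta_j. \tag{A.5}$$

*Step 2: Moment bounds.* At a fixed point, the $D_j$ and their first derivatives are martingale differences. Band $j$ is independent of $E_{j-1}$, so

$$\|D_j\|_6\le C\sqrt{\mu_j}\,(1+\|E_{j-1}\|_6).$$

Since $\sum_j\mu_j=1$, (A.3) and the discrete Gronwall inequality give $\|E_j\|_6\le C$. The same argument gives $\|\partial_tE_j\|_6\le C$.

Next, $\|\nabla D_j\|_6\le C\sqrt{\mu_j}\,(2^j+\|\nabla E_{j-1}\|_6)$. Hence

$$\|\nabla E_j\|_6^2\le C\delta4^j+C\sum_{i\le j}\mu_i\|\nabla E_{i-1}\|_6^2,$$

and Gronwall's inequality gives $\|\nabla E_j\|_6\le C2^j\sqrt\delta$. It follows that

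$$\|\chi_j\|_6+\|\partial_t\chi_j\|_6\le C2^{-j}\sqrt{\mu_j},\qquad \|\eta_j\|_6\le C\sqrt{\delta\mu_j}.$$

The $\eta_j$ are martingale differences, so $\|\sum_j\eta_j\|_6\le C\sqrt\delta$. Together with (A.5), this proves all the bounds on $\chi$.

For the partial sums of the stream matrices, (A.3) gives

$$\|A_{\le j}\|_6+\|N_{\le j}\|_6\le C,\qquad \|\nabla A_{\le j}\|_6\le C2^j\sqrt\delta.$$

*Step 3: Telescoping the flux.* Let $F_j=(k_j+A_{\le j})E_j+N_{\le j}\zeta$, so that $F_0=K\xi$. Using $A_j+G_j=G_j^\top$ and $N_j+G_j'=G_j'^\top$, we obtain

$$F_j-F_{j-1}=\big[G_j^\top E_{j-1}+G_j'^\top\zeta\big]+A_{<j}D_j+\big[A_jD_j-(k_{j-1}-k_j)E_{j-1}\big].$$

Write $(U\wedge E)_{il}=U_iE_l-U_lE_i$. For divergence-free $U$,

$$G[U]^\top E=\nabla\cdot(U\wedge E)+(U\cdot\nabla)E-U\,\nabla\cdot E. \tag{A.6}$$

The product rule also gives

$$A_{<j}D_j=\nabla\cdot(\chi_jA_{<j})-\chi_j\nabla\cdot A_{<j}-A_{<j}\eta_j.$$

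Combining these identities with (A.4) yields

$$F_j-F_{j-1}=\nabla\cdot S_j+f_j+O(\mu_j^2)E_{j-1},$$

where

$$\begin{aligned}S_j&=U_j\wedge E_{j-1}+U_j'\wedge\zeta+\chi_jA_{<j},\\ f_j&=(U_j\cdot\nabla)E_{j-1}-U_j\,\nabla\cdot E_{j-1}-\chi_j\nabla\cdot A_{<j}-A_{<j}\eta_j+\Big[A_jD_j-\frac{\sigma^2\mu_j}{2k_j}E_{j-1}\Big].\end{aligned}$$

The first four terms of $f_j$ are linear in $(U_j,U_j')$ with $\mathcal F_{j-1}$-measurable coefficients. The last has conditional mean zero by (A.1). Thus the $f_j$ are martingale differences.

Step 2 and Hölder's inequality give

$$\|f_j\|_3\le C(\sqrt{\delta\mu_j}+\mu_j)\le C\sqrt{\delta\mu_j},\qquad \|S_j\|_3\le C2^{-j}\sqrt\delta.$$

Summing over $j$ and using (A.5) proves (A.2), with

$$S=\sum_jS_j,\qquad f=\sum_jf_j+\sum_jO(\mu_j^2)E_{j-1}+(k+A)\sum_j\eta_j.$$

The bound on $f$ follows from (A.3), Hölder's inequality and $\sum_j\mu_j^2\le\delta$. $\square$

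### A.3 Proof of Theorem 1

Put $a=x+\lambda(s^\gamma+v^\gamma)-ks^\theta$. By (3.3) and local parabolic regularity, $\hat\rho=\hat\rho^{\gamma,k}$ is a classical solution of $\partial_r\hat\rho=\nabla\cdot F[\hat\rho]$, where

$$F[\rho]=(k+A)(\nabla\rho-\rho s^\theta)-\rho N\nabla H-\rho a.$$

Let $\bar\rho$ be the deterministic density in the theorem. By (3.2), its drift is

$$x+(1+K)s^{\gamma_*}+\lambda v^\gamma=a+Ks^\theta.$$

Define the deterministic fields

$$\xi=\nabla\log\bar\rho-s^\theta,\qquad \zeta=-\nabla H,\qquad Z=(\xi,\zeta)\in\mathbb R^{2d}.$$

Then $\partial_r\bar\rho=\nabla\cdot\bar F$, with $\bar F=\bar\rho(K\xi-a)$.

*Step 1: A positive approximate solution.* Let $\chi^\ell,S^\ell,f^\ell$ be the fields of Lemma 3 for the $\ell$th basis vector of $\mathbb R^{2d}$. Summing over repeated $\ell$, set

$$y=Z_\ell\chi^\ell,\qquad \psi(y)=\tfrac12\sin2y,\qquad \tilde\rho=\bar\rho\,(1+\psi(y)).$$

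Then $\bar\rho/2\le\tilde\rho\le3\bar\rho/2$. Also $|\psi|\le|y|$, $|\psi'|\le1$ and $|\psi'-1|\le2|y|$.

Differentiation gives $\nabla\tilde\rho-\tilde\rho s^\theta=\bar\rho(\xi+Z_\ell\nabla\chi^\ell+e)$, where

$$e=\psi\,\xi+(\psi'-1)Z_\ell\nabla\chi^\ell+\psi'\chi^\ell\nabla Z_\ell.$$

Applying (A.2), we get

$$F[\tilde\rho]=\bar F+\nabla\cdot(\bar\rho Z_\ell S^\ell)-J,$$

$$J=S^\ell\nabla(\bar\rho Z_\ell)-\bar\rho\big[Z_\ell f^\ell+(k+A)e+\psi\,(N\zeta-a)\big].$$

The divergence of a skew matrix field is divergence-free. Therefore

$$\partial_r\tilde\rho=\nabla\cdot F[\tilde\rho]+\nabla\cdot J+h,\qquad h=\partial_r\big(\bar\rho\,\psi(y)\big).$$

*Step 2: The residual.* Let

$$\Lambda=1+|a|+|Z|+|\nabla Z|+|\partial_rZ|+|\nabla\log\bar\rho|+|\partial_r\log\bar\rho|.$$

The equations for $\bar\rho$ and $p^b$ express the time derivatives through spatial derivatives. By Assumption 1 and Lemma 1, every moment of $\Lambda$ under $\bar\rho_t$ is bounded uniformly in $t$.

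Lemma 3 and Hölder's inequality give $\|y\|_6\le C\sqrt\delta\,\Lambda$ and $\|e\|_3\le C\sqrt\delta\,\Lambda^2$. Since $\|Ae\|_2\le\|A\|_6\|e\|_3$, it follows that

$$\|J/\bar\rho\|_2+\|h/\bar\rho\|_2\le C\sqrt\delta\,\Lambda^2.$$

Integrating against $\bar\rho$ yields

$$\mathbb E\iint\frac{|J|^2}{\tilde\rho}\le C\delta,\qquad \mathbb E\iint|h|+\sup_t\mathbb E\|\tilde\rho_t-\bar\rho_t\|_{L^1}\le C\sqrt\delta.$$

*Step 3: Comparison.* The learned drift $B$ satisfies $\mathbb E|B|\le C_n(1+|x|)$, so $\tilde\rho(1+|B|)$ is almost surely integrable. Apply Lemma 2 with $\alpha=\sqrt\delta$, recalling that $\hat\rho_T=\bar\rho_T=\pi$. This gives

$$\mathbb E\int(\tilde\rho_t-\hat\rho_t)_+\le C\sqrt\delta.$$

Finally, $\int\hat\rho_t\le1=\int\bar\rho_t$, so

$$\|\hat\rho_t-\bar\rho_t\|_{L^1}\le2\int(\bar\rho_t-\hat\rho_t)_+\le2\|\bar\rho_t-\tilde\rho_t\|_{L^1}+2\int(\tilde\rho_t-\hat\rho_t)_+.$$

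Taking expectations proves the theorem. $\square$

### A.4 Proof of Proposition 1

Now take $\xi=\nabla\log\rho-s^\theta$ and $\zeta=-\nabla H$. Let $U,U',G,G'$ denote sums over all bands. By (3.3), $\lambda P_\rho w^\gamma=P_\rho z$, where

$$z=-(A\xi+N\zeta)=(G\xi+G'\zeta)-(G^\top\xi+G'^\top\zeta).$$

We have $\|U\|_2+\|U'\|_2\le C\sqrt\delta$. By Lemma 1 and (A.6), the following hold up to $O(\sqrt\delta)$ in $L^2(\mathbb P\otimes\rho)$:

$$G\xi+G'\zeta=\nabla(U\cdot\xi+U'\cdot\zeta),\qquad G^\top\xi+G'^\top\zeta=\rho^{-1}\nabla\cdot(U\wedge\rho\xi+U'\wedge\rho\zeta).$$

The projection $P_\rho$ fixes every smooth gradient in $L^2(\rho)$, by truncation and cutoff of its potential (Luo et al., 2026, Appendix A.2). It annihilates the second right-hand side, which is weighted-solenoidal. Hence $P_\rho z=G\xi+G'\zeta+O(\sqrt\delta)$.

Using $\|P_\rho z\|^2=\langle z,P_\rho z\rangle$, skew symmetry and (A.1), we obtain

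$$\lambda^2\,\mathbb E\mathcal L_t=\int\big(\xi\cdot\mathbb E[AG]\xi+\zeta\cdot\mathbb E[NG']\zeta\big)\rho+O(\sqrt\delta).$$

Here $\mathbb E[AG]=\frac12\lambda^2VI$ and $\mathbb E[NG']=\frac12\lambda^2(\gamma^2\Sigma_{cc}-\theta^2V)I$. By (3.1), $\gamma^2\Sigma_{cc}-\theta^2V=\gamma^2(\gamma-1)^2\det\Sigma/V$. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

Under Assumption 3,

$$\log p_t^b=-\frac{|x|^2}{2\tau_t}+\ell_t^b,\qquad \tau_t=1+(\tau-1)e^{-2t}.$$

Up to an additive constant, $\ell_t^b$ is the cumulant generating function of a uniformly bounded random vector. Its spatial derivatives of positive order are therefore bounded. In particular, $\nabla H$ is bounded. All constants below are uniform for $t\in[0,T]$ and $|\beta-\gamma_\infty|\le1$.

*Step 1: A logarithmic Sobolev inequality.* We use a standard argument attributed to Miclo. Mollifying the Lipschitz function $\beta\ell_t^c+(1-\beta)\ell_t^u$ at a large fixed scale writes it as a bounded function plus one with Hessian at most $I/(2\tau_t)$. Thus $\bar R_t^\beta$ is a bounded perturbation of a uniformly log-concave density.

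Uniformly log-concave densities satisfy a logarithmic Sobolev inequality, and bounded perturbations of the potential preserve it. These are the Bakry–Émery and Holley–Stroock theorems (Bakry et al., 2014, Chapter 5). Hence, for some $c>0$,

$$c\,\mathrm{KL}(\rho\,\|\,\bar R_t^\beta)\le\int\Big|\nabla\log\frac{\rho}{\bar R_t^\beta}\Big|^2\rho.$$

*Step 2: Tracking the powered product.* Combining the equations for $\log p^c$ and $\log p^u$ gives the known identity (Skreta et al., 2025; Luo et al., 2026, Appendix C.1)

$$\partial_r\bar R^\beta+\nabla\cdot\big(\bar R^\beta(x+s^\beta)\big)=h\bar R^\beta,\qquad h=\beta(\beta-1)\Big(|\nabla H|^2-\int|\nabla H|^2\bar R^\beta\Big).$$

The function $h$ is bounded and has mean zero under $\bar R^\beta$. The density $\rho=\rho^{\beta,K}$ satisfies

$$\partial_r\rho+\nabla\cdot\big(\rho(x+s^\beta)\big)=K\nabla\cdot\Big(\rho\nabla\log\frac{\rho}{\bar R^\beta}\Big).$$

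Let $D(r)=\mathrm{KL}(\rho_{T-r}\|\bar R_{T-r}^\beta)$. The initial value $D(0)$ is bounded, because $\log\pi$ and $\log\bar R_T^\beta$ grow at most quadratically. Lemma 1 justifies differentiating $D$ and integrating by parts. Step 1 and Pinsker's inequality then give

$$D'=-K\int\Big|\nabla\log\frac\rho{\bar R^\beta}\Big|^2\rho-\int h(\rho-\bar R^\beta)\le-cKD+C\sqrt D\le-\frac{cK}2D+\frac CK.$$

Hence $D(T)\le C/K^2$, and so $\|\rho_0^{\beta,K}-\bar R_0^\beta\|_{L^1}\le C/K$.

*Step 3: Conclusion.* We have $\|\partial_\beta\bar R_0^\beta\|_{L^1}\le2\int|H_0|\bar R_0^\beta\le C$. For large $\gamma$, take $\beta=\gamma_*$ and use (4.1) to obtain

$$\|\rho_0^{\gamma_*,K}-\bar R_0^{\gamma_\infty}\|_{L^1}\le C/\gamma.$$

Enlarging $C$ covers all $\gamma\ge1$. Theorem 1 completes the proof. $\square$

### B.2 Proof of Corollary 1

For the first limit, we adapt the escape argument in Appendix C.5 of Luo et al. It works for every $k\ge0$.

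Here $s^\gamma=-x+(\gamma-1)\nabla H$, and $\nabla H_t$ is a combination of the vectors $-m_i$, $i\ne0$, with positive coefficients. Thus $u\cdot\nabla H>0$ and $|\nabla H|\le C\,u\cdot\nabla H$.

Drive all exact-score samplers $X^\gamma$ with the same initial point and Brownian path. Put

$$I_\gamma=\lambda(\gamma-1)\int_0^Tu\cdot\nabla H_{T-r}\big(X^\gamma(r)\big)\,dr.$$

Variation of constants gives

$$\sup_r|X^\gamma(r)-X^1(r)|\le CI_\gamma,\qquad u\cdot\big(X^\gamma(T)-X^1(T)\big)\ge e^{-kT}I_\gamma.$$

Suppose $I_\gamma$ were bounded along a sequence $\gamma\to\infty$. The corresponding paths would stay in a compact set, where $u\cdot\nabla H$ has a positive lower bound. This forces $I_\gamma\to\infty$, a contradiction. Hence $u\cdot X^\gamma(T)\to\infty$ almost surely, which proves the first limit.

For the second, write $\bar R_0^{\gamma_\infty}=p_0^c\,\mathsf p^{\gamma_\infty-1}/z$. Since $\mathsf p\le1$, we have $z\le1$ and $z\bar R_0^{\gamma_\infty}\le p_0^c$. Bernoulli's inequality gives

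$$z\ge\int\mathsf p^{\gamma_\infty}p_0^c\ge1-\gamma_\infty\mathsf e.$$

Therefore $\|\bar R_0^{\gamma_\infty}-p_0^c\|_{L^1}\le2(1-z)\le2\gamma_\infty\mathsf e$. Now apply Theorem 2. $\square$

## Appendix C. Proof of Theorem 3

We eliminate the remaining $d-m$ coordinates, as in the oscillator-bath calculation of Ford et al. (1965).

The scores are $s_t^b=-x+y_t^b(x)$, where $y_t^b$ is the posterior mean of $e^{-t}Y^b$. It takes values in $\mathbb R^m$ and has norm at most $L$. Since $\lambda w^\gamma=As^\theta+N\nabla H$, the learned drift is

$$-(k+A)x+\lambda y^\gamma+Ay^\theta+N(y^c-y^u).$$

By variation of constants, the output is

$$\tilde Z+\int_0^Te^{-kt}e^{-tA}\big[\lambda y_t^\gamma+Ay_t^\theta+N(y_t^c-y_t^u)\big]\big(X(T-t)\big)\,dt. \tag{C.1}$$

Here $\tilde Z$ is the output for the drift $-(k+A)x$ alone. The matrix $e^{-tA}$ is orthogonal, so $\tilde Z\sim\mathcal N(0,I_d)$ for every $A$ and every $k\ge0$. Let $P:\mathbb R^d\to\mathbb R^m$ be the coordinate projection. Define $Z=P\tilde Z$, and let $\Xi$ be the projection of the integral.

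By Wigner's theorem (Anderson et al., 2010, Chapter 2), the spectral distribution of $\mathrm iA$ converges in probability to the semicircle law on $[-2\sigma,2\sigma]$. The operator norm of this Gaussian matrix has moments bounded uniformly in $d$. The characteristic function of the limit law is

$$\Gamma(t)=\frac{\mathrm J_1(2\sigma t)}{\sigma t},$$

where $\mathrm J_1$ is the Bessel function of order one.

The law of $A$ is invariant under orthogonal conjugation. For $F=e^{-tA}$ or $F=e^{-tA}A$, the entries of $PFP^\top-d^{-1}(\operatorname{tr}F)I_m$ therefore have mean square $O(1/d)$.

The Gaussian matrices $N$ and $A$ are uncorrelated, hence independent. Given $A$, the entries of $Pe^{-tA}NP^\top$ are centered with variance $O(1/d)$. Consequently, in $L^1(\mathbb P\otimes dt)$ on $[0,T]$,

$$Pe^{-tA}P^\top\to\Gamma(t)I_m,\qquad Pe^{-tA}AP^\top\to-\Gamma'(t)I_m,\qquad Pe^{-tA}NP^\top\to0.$$

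Because the $y^b$ are bounded, (C.1) gives

$$\Big|\Xi-\int_0^Te^{-kt}\big[\lambda\Gamma(t)y_t^\gamma-\Gamma'(t)y_t^\theta\big]\big(X(T-t)\big)\,dt\Big|\le\omega_d, \tag{C.2}$$

where $\omega_d\to0$ in probability and $\omega_d$ does not depend on the sampling path.

Both $\mathrm J_1(z)/z$ and its derivative are bounded near zero and are $O(z^{-3/2})$ at infinity. Hence

$$\int_0^\infty|\Gamma|\le C_0/\sigma,\qquad \int_0^\infty|\Gamma'|\le C_0.$$

Since $\lambda/\sigma=V^{-1/2}$ and $|y^\beta|\le L(|\beta|+|1-\beta|)$, part (i) follows.

In part (ii), $y_t^b=e^{-t}Y^b$. The Laplace transform of $\Gamma$ gives

$$\lambda\int_0^\infty e^{-\lambda t}\Gamma\,dt=\frac{2\lambda}{\lambda+\sqrt{\lambda^2+4\sigma^2}}=\frac2{1+\sqrt{1+4V}}=:q.$$

Integration by parts gives $-\int_0^\infty e^{-\lambda t}\Gamma'\,dt=1-q$. As $T\to\infty$, the integral in (C.2) therefore tends to

$$qY^\gamma+(1-q)Y^\theta=\gamma_\circ Y^c+(1-\gamma_\circ)Y^u.\qquad\square$$
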